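\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{The Number of States Needed for Sequential Change Detection between Unknown Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical distributions and universal codes allow a change between two unknown sources to be detected with the delay of the CUSUM test. We determine how much memory this delay requires, measured by the number of states of a randomized machine that does both the training and the monitoring. For memoryless and Markov sources at false alarm rate $1/\gamma$, asymptotic optimality is possible if and only if the number of states grows faster than $\log\gamma$. For sources with $d$ free parameters and changes of size at least $\Delta$, we find the order of the smallest coefficient of $\log\gamma$. It is $\Delta^{-1}$ if the pre-change source is known, and $\Delta^{-(d+1)}$ if it is unknown and the mean delay is controlled. If the delay is controlled in probability, it is $\Delta^{-2}$ for $d=1$, $\Delta^{-2}\log(1/\Delta)$ for $d=2$, and $\Delta^{-d}$ for $d\ge3$.
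\end{abstract}

\section{Introduction}
A change detector may have to watch a stream for a very long time on a small device. Page's Cumulative Sum (CUSUM) test \cite{page} suits this task because it stores a single number. It also has the smallest possible delay for a given false alarm rate, to first order \cite{lorden,lai}.

That single number can only be updated if both distributions are known. Jacob and Bansal \cite{jb} replaced the post-change distribution by a universal code. Malik and Bansal \cite{mb} also replaced the pre-change distribution by an empirical one, and this was extended to Markov sources in \cite{gsb}. A nonparametric treatment with both distributions unknown appears in \cite{sr}. The tests of \cite{jb,mb,gsb} recover the delay of CUSUM but not its small memory, since they maximize over stored past samples. Cheaper procedures have been proposed \cite{jp,focus}, with the cost counted in operations on real numbers. To our knowledge, the memory that the problem itself requires has not been determined.

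We answer this question in the finite-state model of Hellman and Cover \cite{hc}. Suppose that the sources have $d$ free parameters, and that every change of size at least $\Delta$ must be detected within $1+\kappa$ times the CUSUM delay. As $\gamma\to\infty$, the least number of states divided by $\log\gamma$ has the following order in $\Delta$ (Theorem~\ref{th:main}).

\begin{center}
\begin{tabular}{l|ccc}
Pre-change source & $d=1$ & $d=2$ & $d\ge3$\\ \hline
known & $\Delta^{-1}$ & $\Delta^{-1}$ & $\Delta^{-1}$\\
unknown, in probability & $\Delta^{-2}$ & $\Delta^{-2}\log\frac1\Delta$ & $\Delta^{-d}$\\
unknown, in mean & $\Delta^{-2}$ & $\Delta^{-3}$ & $\Delta^{-d-1}$
\end{tabular}
\end{center}

The two unknown distributions thus have very different prices. Not knowing the post-change source costs a constant factor, while not knowing the pre-change source changes the exponent. The middle row is the most delicate. Its upper bound uses an estimator that learns the least significant digits of the parameters first. Its lower bound, including the logarithm at $d=2$, comes from splitting an arbitrary machine into parts and bounding the curvature of a convex function attached to each part.

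\section{Preliminaries}
Fix an alphabet $\mathcal X=\{0,\dots,r-1\}$ with $r\ge2$, an order $k\ge0$, and $p\in(0,1/r)$. The \emph{context} of a symbol is the string $z$ of the $k$ symbols before it. The first context is fixed. Let $\Theta$ be the set of kernels $\mu(a|z)$ with all entries at least $p$. The case $k=0$ gives memoryless sources. There are $d=r^k(r-1)$ free parameters, and we put
\[
\|\mu-\mu'\|=\max_{z,\ a\ne0}|\mu(a|z)-\mu'(a|z)|.
\]
For other vectors, $|\cdot|$ is the maximum norm. Logarithms are natural. Let $\pi_\mu(\varphi)$ be the stationary mean under $\mu$ of a function $\varphi(z,a)$. Every context has stationary probability at least $p^k$, so Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
D=D(\mu_1\|\mu_0)=\pi_{\mu_1}\Big(\log\frac{\mu_1}{\mu_0}\Big)\ge2p^k\|\mu_1-\mu_0\|^2 .
\end{equation}

Under $\PP_\nu$, the first $\nu$ symbols follow $\mu_0$ and the later ones follow $\mu_1$. Under $\PP_\infty$ there is no change. Write $L=\log\gamma$. As in \cite{mb}, there is no change during the first $n_0$ symbols. We assume that
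\begin{equation}\label{eq:n0}
n_0\ge L^4,\qquad \log n_0=o(\sqrt L).
\end{equation}

A \emph{machine} has $S$ states and a fixed start state. On reading $a$ in state $s$, it moves to $s'$ with a probability $q(s'|s,a)$ that does not depend on time. It has no clock and no other storage, even during training. Its stopping time $T$ is the time at which it enters an absorbing alarm state.

We consider families of machines, one for each large $\gamma$. A family is \emph{valid} if
\begin{equation}\label{eq:valid}
\PP_\infty(T\le t)\le t/\gamma\quad\text{for all $t$ and all }\mu_0\in\Theta .
\end{equation}
This gives $\EE_\infty T\ge\gamma/2$. It also controls early alarms, which a bound on the mean alone does not \cite{arl}. A valid family is \emph{$(\kappa,\Delta)$-optimal in mean} if, for all $\mu_0,\mu_1\in\Theta$ with $\|\mu_1-\mu_0\|\ge\Delta$,
\[
\sup_{\nu\ge n_0}\EE_\nu(T-\nu)^+\le(1+\kappa)L/D\quad\text{for large }\gamma .
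\]
It is \emph{$(\kappa,\Delta)$-optimal in probability} if, for the same pairs,
\[
\sup_{\nu\ge n_0}\PP_\nu\big(T-\nu>(1+\kappa)L/D\big)\to0 .
\]
When $\mu_0$ is \emph{known}, all these conditions are imposed for that $\mu_0$ only.

The benchmark $L/D$ cannot be improved with any amount of memory. Indeed, \eqref{eq:valid} gives $\PP_\infty(T\le n_0+(1-\kappa)L/D)\le\gamma^{-1+o(1)}$, and the usual change of measure \cite{lai} shows that this event has vanishing probability under $\PP_{n_0}$.

The letter $K$ denotes constants that depend only on $r,k,p$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may also depend on $\kappa$, and further dependence is shown by a subscript. Limits are taken as $\gamma\to\infty$ with $\Delta$ fixed and small. Finally, let
\[
\psi(\Delta)=\begin{cases}\Delta^{-2},&d=1,\\ \Delta^{-2}\log(1/\Delta),&d=2,\\ \Delta^{-d},&d\ge3.\end{cases}
\]

\subsection{Previous Work}
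\textbf{CUSUM tests}: Test 1, due to Page \cite{page}, stops when some window ending at the present symbol has log-likelihood ratio at least $L$. Test 2 \cite{jb} uses a universal code length in place of $-\log\mu_1$ and subtracts a linear penalty with slope $\lambda$. Test 3 \cite{mb} further substitutes the empirical distribution $\hat\mu_0$ of the first $n_0$ symbols for $\mu_0$. Our tests keep this two-stage form and the penalty.

\textbf{Finite-state inference}: Hellman and Cover \cite{hc} found the least error with which $S$ states can distinguish two known memoryless sources. Their result accounts for the order $L/\Delta$ in the first row of the table. Leighton and Rivest \cite{lr} showed that the best mean squared error for the bias of a coin has order $1/S$, which accounts for the power $\Delta^{-2}$ at $d=1$. We take from them the use of spanning trees to describe a machine. Estimation by a chain of threshold tests appears in \cite{bos}, and the area is surveyed in \cite{survey}.

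\section{Finite-State CUSUM Tests}
All machines in this section keep the current context, which multiplies the number of states by $r^k$. All bounds in this section are uniform over the sources concerned.

\subsection{Estimation of Pre-Change Distribution}
One parameter can be measured to accuracy $h$ with $O(L/h^2)$ states. Measuring $d$ parameters in turn, while storing the earlier results, takes order $L/h^{d+1}$ states. We do better by discarding the leading digits, which are cheap to measure again later. The order in which digits are found is reminiscent of Kitaev's phase estimation \cite{kitaev}.

\begin{lemma}\label{lem:est}
Let $h=2^{-J}$ with $J\ge1$. There is a machine with $O(\psi(h)L)$ states that halts with one of $O(h^{-d})$ outputs $\hat\mu_0\in\Theta$. Under every $\mu_0\in\Theta$,
\[
\PP_\infty(\|\hat\mu_0-\mu_0\|>2h)=O_h(\gamma^{-4}),
\]
and the mean time to halt from any state is $O_h(L^2)$.
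\end{lemma}

\begin{proof}
We first build a \emph{reader} for one parameter $\theta=\mu_0(a|z)$ at a dyadic precision $\rho\le1$. For $y=0,\rho,\dots,1-\rho$ in turn, put $t=y+\rho/2$ and run a walk from $0$ until it reaches $\pm N$, where $N=\lceil2L/\rho\rceil$. The walk moves only in context $z$. On the symbol $a$ it steps up with probability $1-t$, and on any other symbol it steps down with probability $t$. The reader returns the first $y$ whose walk ends at $-N$, or $1$ if there is none. It has $O(L/\rho^2)$ states.

The log-odds of an upward move are $\log\frac{\theta}{1-\theta}-\log\frac t{1-t}$. They are at most $-2\rho$ if $\theta\le y$, and at least $2\rho$ if $\theta\ge y+\rho$. In either case, the gambler's ruin formula shows that the walk ends against its drift with probability at most $e^{-2\rho N}\le\gamma^{-4}$. Barring such errors, the returned value satisfies $|y-\theta|<\rho$.

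The estimator works in rounds $j=0,\dots,J$. In round $j$ it reads the $d$ parameters in turn at precision $2^jh$. Let $hu_i$ be the reading of parameter $i$ in round $0$. Only the residue of the integer $u_i$ modulo $8$ is stored. At the start of round $j\ge1$, the machine holds $u_i$ modulo $2^{j+2}$. Barring errors, the new reading $y$ satisfies
\[
|y/h-u_i|<2^j+1\le2^{j+1}.
\]
So $u_i$ is the member of its residue class nearest to $y/h$. The machine stores this member modulo $2^{j+3}$ and forgets $y$. After round $J$ it knows every $u_i\in[0,2^J]$. It outputs a point of $\Theta$ nearest to $(hu_i)_{i\le d}$, which is within $2h$ of $\mu_0$.

Round $j$ needs $O(2^{jd})$ copies of a reader. The number of states is therefore of order at most
\[
\sum_{j=0}^J2^{jd}\frac{L}{(2^jh)^2}=\frac L{h^2}\sum_{j=0}^J2^{j(d-2)}=O(\psi(h)L).
\]
A run uses $O_h(1)$ walks, which gives the error bound. In any $k+1$ steps a walk moves with probability at least $p^{k+1}$. By comparison with the symmetric walk, it ends within $O(N^2)$ moves with probability at least $1/2$ from any position. This gives the time bound.
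\end{proof}

We call $\hat\mu_0$ \emph{accurate} if $\|\hat\mu_0-\mu_0\|\le2h$. By repeated use of Markov's inequality, the estimator is still running at time $L^4$ with probability at most $e^{-\Omega_h(L^2)}$.

\subsection{Tests 4 and 5}
Let $\epsilon\le1/24$ be a small constant, to be chosen in terms of $r,k,p,\kappa$. Let $h$ be the largest power of two not exceeding $\epsilon\Delta$.

For a function $\varphi(z,a)$, form the transition matrix on contexts with weights $\mu(a|z)e^{\varphi(z,a)}$. Let $\Lambda_\mu(\varphi)$ be the logarithm of its Perron root, so that $|\Lambda_\mu(\varphi)|\le|\varphi|$. The root is simple, so $\Lambda$ is smooth in $(\mu,\varphi)$. It vanishes at $\varphi=0$, where its derivative in $\varphi$ is $\pi_\mu$. Hence, for $\mu,\mu'\in\Theta$ and $|\varphi|\le2\log(1/p)+1$,
\begin{align}
\Lambda_\mu(\varphi)&\le\pi_\mu(\varphi)+K|\varphi|^2,\label{eq:taylor}\\
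|\Lambda_\mu(\varphi)-\Lambda_{\mu'}(\varphi)|&\le K\|\mu-\mu'\|\,|\varphi|.\label{eq:mixed}
\end{align}

Let $m=\lceil\log^2L\rceil$. The \emph{estimate} from a block of $m$ symbols is a point of $\Theta$ nearest to its empirical kernel. The counts take $(\log L)^{O(1)}$ states. A block is \emph{typical} for $\mu$ if its estimate is within $h$ of $\mu$. Each context occurs in any $k+1$ steps with probability at least $p^k$, and the symbols following its occurrences are i.i.d. By Hoeffding's inequality, a block drawn from $\mu\in\Theta$, from any initial context, is atypical with probability at most $e^{-\Omega_h(m)}\le L^{-5}$ for large $\gamma$.

Given $\hat\mu_0$, a \emph{trial of height $b$} proceeds as follows.
\begin{enumerate}
\item Read two blocks. If either estimate is at distance less than $\Delta/2$ from $\hat\mu_0$, the trial ends and is called \emph{quiet}. Otherwise let $\hat\mu_1$ be the second estimate.
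\item Let $\delta$ be the power of two with $\delta/2<\|\hat\mu_1-\hat\mu_0\|\le\delta$. Let $\varphi$ be $\log(\hat\mu_1/\hat\mu_0)$ rounded to multiples of $\epsilon\delta$. Let $\lambda$ be the least multiple of $\epsilon\delta^2$ with
\[
\lambda\ge\Lambda_{\hat\mu_0}(\varphi)+\sqrt\epsilon\,\delta^2 .
\]
We call $(\delta,\varphi,\lambda)$ a \emph{ladder}. Note that $h\le2\epsilon\delta$ and $|\varphi|\le K\delta$.
\item \emph{Climb} the ladder. Starting from $W=0$, add $\varphi(z,a)-\zeta$ to $W$ at each symbol. Here $\zeta$ is a fresh unbiased random rounding of $\lambda$ to an adjacent multiple of $\epsilon\delta$. The trial \emph{succeeds} when $W\ge b$ and \emph{fails} when $W\le-b$. At each step it also fails with probability $b^{-3/2}$, independently of everything else.
\end{enumerate}

\textbf{Test 4}: Run the estimator once and keep $\hat\mu_0$. Then repeat trials of height $b=\sqrt L$. A counter starts at $0$, rises by one after a success, and otherwise falls by one if it is positive. Raise the alarm when it reaches $M=\lceil\sqrt L+L^{1/4}\rceil$.

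\textbf{Test 5}: Run the estimator, then repeat trials of height $b=L+\log L$ for as long as they are quiet. When a climb begins, \emph{erase} $\hat\mu_0$ and keep only the ladder. Raise the alarm if the climb succeeds. If it fails, start again with the estimator.

Both tests also raise a spontaneous alarm with probability $1/(2\gamma)$ at each step. If $\mu_0$ is known, both omit the estimator and use $\hat\mu_0=\mu_0$.

\begin{lemma}\label{lem:count}
For large $\gamma$, Test 4 has $O(\Delta^{-d-1}L)$ states and Test 5 has $O(\psi(\Delta)L)$ states. If $\mu_0$ is known, both have $O(L/\Delta)$ states.
\end{lemma}

\begin{proof}
The scale $\delta$ is a power of two in $[\Delta/2,1]$, and a ladder of scale $\delta$ has $O(b/\delta)$ levels. At each scale there are $O(1)$ possible $\varphi$ and $O(1/\delta)$ possible $\lambda$. Moreover, $\lambda$ is determined by $(\hat\mu_0,\delta,\varphi)$. So the ladders for one $\hat\mu_0$ have $O(b/\Delta)$ levels in total, and all ladders together have $O(b/\Delta^2)$.

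In Test 4, each of the $O(\Delta^{-d})$ values of $\hat\mu_0$ needs $M\big(O(b/\Delta)+(\log L)^{O(1)}\big)=O(L/\Delta)$ states. In Test 5, reading blocks takes $o(L)$ states and the shared ladders take $O(L/\Delta^2)$, or $O(L/\Delta)$ if $\mu_0$ is known. The estimator adds $O(\psi(\Delta)L)$, and $\Delta^{-2}\le\psi(\Delta)\le\Delta^{-d-1}$.
\end{proof}

\subsection{Behaviour Under Pre-Change Distribution}
\begin{lemma}\label{lem:pre}
If $\epsilon$ is small enough, Tests 4 and 5 are valid.
\end{lemma}

\begin{proof}
Suppose that $\hat\mu_0$ is accurate. By \eqref{eq:mixed},
\begin{equation}\label{eq:close}
|\Lambda_{\mu_0}(\varphi)-\Lambda_{\hat\mu_0}(\varphi)|\le K\epsilon\delta^2 .
\end{equation}
Hoeffding's lemma gives $\log\EE e^{-\zeta}\le-\lambda+\epsilon^2\delta^2/8$. Thus $\Lambda_{\mu_0}(\varphi)+\log\EE e^{-\zeta}\le0$ for small $\epsilon$. Let $v$ be the right Perron vector for $(\mu_0,\varphi)$. Then $e^Wv(z)$, with $z$ the current context, is a supermartingale. By compactness, $\max v/\min v\le K$. So a trial succeeds with conditional probability at most $\beta=Ke^{-b}$.

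In Test 5, at most $t$ climbs start by time $t$, and $\beta\le1/(4\gamma)$ for large $\gamma$.

In Test 4, put $\varrho=(1-\beta)/\beta$. While the counter $Y$ is positive, $\varrho^Y$ is a supermartingale from trial to trial. So the counter passes from $1$ to $M$ before returning to $0$ with probability at most $\varrho^{1-M}$. This is at most $1/(4\gamma)$, since $(M-1)\log\varrho=L+L^{3/4}+O(\sqrt L)$. The counter leaves $0$ at most $t$ times by time $t$.

Adding spontaneous alarms and inaccurate estimates, both tests satisfy
\[
\PP_\infty(T\le t)\le\frac t{4\gamma}+\frac t{2\gamma}+t\,O_h(\gamma^{-4})\le\frac t\gamma .\qedhere
\]
\end{proof}

\subsection{Behaviour Under Post-Change Distribution}
\begin{lemma}\label{lem:post}
Let $\epsilon$ be small enough, let $\hat\mu_0$ be accurate, and let $\|\hat\mu_1-\mu_1\|\le h$. Under $\mu_1$, as $b\to\infty$, the climb has mean duration at most $(1+\kappa/2+o(1))b/D$. With probability $1-o(1)$, it succeeds within $(1+2\kappa/3)b/D$ steps.
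\end{lemma}

\begin{proof}
Write $\varphi=\log(\mu_1/\mu_0)+f$, where $|f|\le K\epsilon\delta$. By \eqref{eq:taylor},
\[
\Lambda_{\mu_0}(\varphi)=\Lambda_{\mu_1}(f)\le\pi_{\mu_1}(f)+K\epsilon^2\delta^2 .
\]
With \eqref{eq:close} and the choice of $\lambda$, the drift of $W$ is
\[
\vartheta=\pi_{\mu_1}(\varphi)-\lambda\ge D-K\sqrt\epsilon\,\delta^2 .
\]
Also $\|\mu_1-\mu_0\|\ge\delta/2-3h\ge\delta/4$, so $D\ge p^k\delta^2/8$ by \eqref{eq:pinsker}. For small $\epsilon$ we get $\vartheta\ge D/(1+\kappa/2)$.

By the Poisson equation for the chain of contexts, $W_t-\vartheta t$ is a martingale with bounded increments plus a bounded term. Optional stopping bounds the mean duration by $(b+O(1))/\vartheta$. By Azuma's inequality, with probability $1-o(1)$ the unstopped walk never reaches $-b$ and exceeds $b$ by the stated time. An independent failure before then has probability $O_\Delta(b^{-1/2})$.
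\end{proof}

\begin{theorem}\label{th:upper}
Test 4 is $(\kappa,\Delta)$-optimal in mean, and Test 5 is $(\kappa,\Delta)$-optimal in probability.
\end{theorem}

\begin{proof}
Let $\hat\mu_0$ be accurate. A block typical for $\mu_0$ has its estimate within $3h<\Delta/2$ of $\hat\mu_0$. A block typical for $\mu_1$ has its estimate at distance at least $\Delta-3h>\Delta/2$.

\emph{Test 4.} The estimator is inaccurate or unfinished at time $n_0$ with probability $O_h(\gamma^{-4})$. The spontaneous alarm bounds the mean delay from any state by $2\gamma$, so this event contributes $o(1)$.

Otherwise, condition on the whole history up to $\nu$. The trial in progress ends in mean time at most $2m+b^{3/2}=o(L)$. By Lemma~\ref{lem:post}, each later trial succeeds with conditional probability $1-o(1)$. Its conditional mean duration is at most
\[
2m+(1+\kappa/2+o(1))b/D+L^{-5}b^{3/2}.
\]
The counter has drift $1-o(1)$, so the mean number of trials is at most $(1+o(1))M$. Since $Mb\sim L$, the mean delay is at most $(1+\kappa/2+o(1))L/D$.

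\emph{Test 5.} If $\nu>\gamma^2$, then $\PP_\nu(T>\nu)\le e^{-\gamma/2}$. Let $n_0\le\nu\le\gamma^2$. With probability $1-o(1)$, the following all hold.
\begin{itemize}
\item Every $\hat\mu_0$ produced by time $\nu$ is accurate.
\item All blocks within the last $2L^3$ symbols before the change are typical for $\mu_0$. All blocks within the first $4m$ symbols after it are typical for $\mu_1$.
\item At some time in $[\nu-L^3,\nu]$, the test has stopped or is in step 1 of a trial. This holds because a climb followed by a run of the estimator takes mean time $O_h(L^2)$.
\end{itemize}
On this event, a test that has not stopped is still in step 1 at the change. If the first block of that trial lies before the change, the trial is quiet. If not, its second block lies after the change. If the trial is quiet, the next one is not. In every case, unless the test stops first, a climb satisfying the hypotheses of Lemma~\ref{lem:post} begins within $4m$ steps. The lemma completes the proof, since $b\sim L$.
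\end{proof}

The bound for Test 4 holds for every history that follows a successful training. It therefore also holds for Lorden's worst-case delay conditioned on such a training, which is the form of criterion used in \cite{mb}.

\section{Performance Bounds}
We now show that no machine can do with fewer states. Write $n=n_0$. In bounding $\liminf S/L$ from below, we may pass to a subsequence on which $S/L$ is bounded. In this section, error terms written with $O(\cdot)$ may depend on that bound and on $\Delta$.

We use the coordinates $\eta_{z,a}=\log(\mu(a|z)/\mu(0|z))$, $a\ne0$, which identify the positive kernels with $\mathbb R^d$. On $\Theta$ we have $|\eta-\eta'|\le(r/p)\|\mu-\mu'\|$. Also, $\Theta$ contains a cube $[-\alpha,\alpha]^d$, where $\alpha>0$ depends only on $r$ and $p$. Put
\[
\Delta'=r\Delta/p,\qquad\cC=\Delta'\mathbb Z^d\cap[-\alpha,\alpha]^d .
\]
The grid $\cC$ has $\Omega(\Delta^{-d})$ points, any two of which are at least $\Delta$ apart as kernels.

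Let $V$ be the set of pairs consisting of a non-alarm state and a context. From now on these pairs are called states. We have $|V|\le r^kS=o(n)$. Under the source $\eta$, the state $s_t$ is a Markov chain with substochastic matrix $P_\eta$ and start state $s_0$. We write $\PP^\eta$ for its law, and $\PP^{\eta,s}$ when it starts at $s$. A one-step probability changes by a factor of at most $1/p$ as the source varies in $\Theta$.

Let $Q_\eta=(1-1/n)P_\eta$, possibly with a fixed set of entries replaced by zero. For $B\subseteq V$, let $Q^B_\eta$ be its restriction to $B$. Define
\begin{align*}
G^B_\eta&=(I-Q^B_\eta)^{-1}=\textstyle\sum_{t\ge0}(Q^B_\eta)^t,\\
F_B(\eta)&=\log\det(I-Q^B_\eta)+\textstyle\sum_{s\in B}\log\xi_s(\eta),
\end{align*}
where $\xi_s(\eta)=1+\sum_{a\ne0}e^{\eta_{z,a}}$ and $z$ is the context of $s$. All entries of $G^B_\eta$ are at most $n$.

We use the matrix-forest theorem \cite{chaiken} in the following form. Let a matrix indexed by $B$ have off-diagonal entries $-w(s,s')$ and row sums $w(s,\partial)$. Its determinant is the sum of $\prod_{x}w(x,f(x))$ over all cycle-free maps $f:B\to B\cup\{\partial\}$. The $(s,s')$ entry of its adjugate is the same sum over the cycle-free maps $f:B\setminus\{s'\}\to B\cup\{\partial\}$ under which the path from $s$ ends at $s'$.

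\begin{lemma}\label{lem:forest}
The function $F_B$ is smooth, convex and $|B|$-Lipschitz on $\mathbb R^d$, with partial derivatives in $[0,|B|]$. The same holds for $F_B+\log G^B(s,s')$, unless $G^B(s,s')$ vanishes identically. Moreover, $|F_B-F_{B\setminus\{s\}}|=O(\log n)$ uniformly on bounded sets.
\end{lemma}

\begin{proof}
Multiply each row $s$ of $I-Q^B_\eta$ by $\xi_s$. Every weight $w(s,\cdot)$ is then a nonnegative combination of $1$ and the $e^{\eta_{z,a}}$. The determinant is $e^{F_B}$, and $e^{F_B}G^B(s,s')$ is $\xi_{s'}$ times an entry of the adjugate. Both therefore have the form $\sum_uc_ue^{u\cdot\eta}$, with $c_u\ge0$, $u\ge0$ and $\sum_iu_i\le|B|$. The logarithm of such a sum has the stated properties. The last claim follows from
\[
\frac{\det(I-Q^{B\setminus\{s\}})}{\det(I-Q^B)}=G^B(s,s)\in[1,n].\qedhere
\]
\end{proof}

The next lemma treats the mean delay. It shows that each pre-change source needs order $L/\Delta$ states, and that different sources cannot share them. For a source $c$, put
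\begin{gather*}
\omega_c(s)=\PP^c(s_n=s),\\
h_c(s)=\sum_{t\ge0}(1-1/n)^t\,\PP^c(s_{n+t}=s),\\
B_c=\{s\in V:h_c(s)\ge\gamma^{-1/3}\}.
\end{gather*}

\begin{lemma}\label{lem:mean}
The following hold for large $\gamma$.
\begin{enumerate}
\item[(a)] Let $c,c'\in\Theta$ with $|c-c'|\le\Delta'$. Suppose that \eqref{eq:valid} holds for $c$, and that a change from $c$ to $c'$ at time $n$ gives $T\le3n$ with probability at least $1/2$. Then $|B_c|\ge L/(7\Delta')$.
\item[(b)] Suppose that the family is valid, and that $\EE_\nu(T-\nu)^+\le n$ for all $\nu\ge n$ and all changes within $\cC$. Then the sets $B_c$, $c\in\cC$, are disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) No entries of $Q$ are deleted here. Write $B=B_c$. Let $e_\eta(s)$ be the probability of leaving $B$ from $s$ in one step, counting an alarm as leaving. The discounted exit probability is
\[
X(\eta)=\sum_{s,s'\in B}\omega_c(s)\,G^B_\eta(s,s')\,e_\eta(s').
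\]
Since $\omega_c\le h_c$, we have $\omega_c(B)\ge1-n/\gamma-|V|\gamma^{-1/3}$. Hence $X(c')\ge(\frac12-o(1))(1-1/n)^{2n}\ge1/20$. On the other hand, separating exits to $V\setminus B$ from alarms gives
\[
X(c)\le\sum_{s\in B}h_c(s)e_c(s)\le2\sum_{s\notin B}h_c(s)+\frac{2n^2}\gamma\le\gamma^{-1/3+o(1)}.
\]
Applying Lemma~\ref{lem:forest} to each term gives $X(c')\le p^{-1}e^{2|B|\Delta'}X(c)$. So $2|B|\Delta'\ge L/3-o(L)$.

(b) For $c'\ne c$, summing the delay bound over $\nu=n+t$ with weights $(1-1/n)^t$ gives $\sum_sh_c(s)\EE^{c',s}T\le n^2$. So $\EE^{c',s}T\le n^2\gamma^{1/3}$ for $s\in B_c$. Similarly, \eqref{eq:valid} gives
\[
\sum_sh_{c'}(s)\,\PP^{c',s}(T\le\sqrt\gamma)\le n(2n+\sqrt\gamma)/\gamma .
\]
For $s\in B_{c'}$ this yields $\PP^{c',s}(T\le\sqrt\gamma)=o(1)$, so $\EE^{c',s}T\ge\sqrt\gamma/2$. No state satisfies both bounds.
\end{proof}

When the delay is controlled only in probability, states can be shared, as they are in Test 5. The next lemma limits this sharing for any machine that identifies its source.

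\begin{lemma}\label{lem:key}
Suppose that for every $c\in\cC$ there is a state $k_c$ with
\begin{equation}\label{eq:anchor}
\PP^c(s_n=k_c)\ge\frac1{2|V|},\qquad\PP^{c'}(s_t=k_c)\le\frac{2(n+t)}\gamma
\end{equation}
for all $t$ and all $c'\in\cC\setminus\{c\}$. Then $|V|=\Omega(\psi(\Delta)L)$ for large $\gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: deleting rare transitions.} Set to zero every entry of $Q$ for which $\max_{\eta\in\Theta}P_\eta(s,s')<n^{-4}$. Every remaining entry is at least $n^{-5}$ throughout $\Theta$. A deleted transition is used in the first $n$ steps with probability at most $|V|n^{-3}\le1/(4|V|)$. Put $g_c(s)=G^V_c(s_0,s)$. From \eqref{eq:anchor},
\begin{equation}\label{eq:g}
g_c(k_c)\ge1/n,\qquad g_{c'}(k_c)\le4n^2/\gamma\quad(c'\ne c).
\end{equation}

\emph{Step 2: splitting the machine.} The interval $[\gamma^{-1/2},\gamma^{-1/4}]$ contains $\lfloor L/(20\log n)\rfloor$ disjoint intervals of the form $[\tau,n^5\tau)$. There are $|V||\cC|=O(L)$ numbers $g_c(s)$, so one of these intervals contains only $O(\log n)$ of them. Fix that $\tau$. Let $H$ be the set of states $s$ with $g_c(s)\in[\tau,n^5\tau)$ for some $c$. Then $|H|=O(\log n)$. Define
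\begin{gather*}
U(s)=\{c\in\cC:g_c(s)\ge\tau\},\\
V_U=\{s\notin H:U(s)=U\},\qquad F_U=F_{V_U}.
\end{gather*}
Thus $U(s)$ is the set of sources that the state $s$ has not ruled out. We have $U(s_0)=\cC$, and $U(k_c)=\{c\}$ by \eqref{eq:g}.

Let $s\notin H$ and $Q(s,s')\ne0$. For $c\in U(s)$ we have $g_c(s')\ge g_c(s)Q_c(s,s')\ge n^5\tau\cdot n^{-5}=\tau$. Hence $U(s)\subseteq U(s')$. So outside $H$, the matrix $Q_\eta$ is block triangular with blocks $V_U$, for every $\eta$.

Let $B=\{s:U(s)\in\mathcal U\}$ for any collection $\mathcal U$ of subsets of $\cC$. Remove the states of $B\cap H$ one at a time using Lemma~\ref{lem:forest}, and factor the remaining determinant. This gives
\begin{equation}\label{eq:split}
F_B=\sum_{U\in\mathcal U}F_U+O(\log^2n)
\end{equation}
uniformly on bounded sets. By \eqref{eq:n0}, the error is $o(L)$.

\emph{Step 3: curvature is needed at every scale.} For $c\in U$, let $R(c,U)$ be the distance from $c$ to $U\setminus\{c\}$, with $R(c,\{c\})=3\alpha$. Write $\mathsf D_vF(c)=F(c+v)+F(c-v)-2F(c)$ and
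\[
\sigma(c,U)=\sup_{0<|v|\le R(c,U)}\frac{\mathsf D_vF_U(c)}{|v|}\ge0 .
\]
We claim that for all $c\in\cC$ and $x\in[\Delta',3\alpha)$,
\begin{equation}\label{eq:demand}
\sum_{U\ni c:\ R(c,U)>x}\sigma(c,U)\ge\frac L{3x}.
\end{equation}

Let $B=\{s:c\in U(s),\ R(c,U(s))>x\}$. This set contains $k_c$ but not $s_0$. Decomposing a path at its last entrance to $B$ gives, for every $\eta\in\cC$,
\begin{equation}\label{eq:last}
g_\eta(k_c)=\sum_{s\notin B,\ s'\in B}g_\eta(s)\,Q_\eta(s,s')\,G^B_\eta(s',k_c).
\end{equation}
For $\eta=c$, some term is at least $n^{-3}$ by \eqref{eq:g}. Fix its $s$ and $s'$, and write $G(\eta)=G^B_\eta(s',k_c)$ for $\eta\in\mathbb R^d$. Then $G(c)\ge n^{-4}$ and $g_c(s)\ge n^{-4}\ge\tau$.

Thus $c\in U(s)$. Since $s\notin B$, the set $U(s)$ contains a point $c+v$ with $0<|v|\le x$. Taking $\eta=c+v$ in \eqref{eq:last} gives $\tau n^{-5}G(c+v)\le4n^2/\gamma$, so
\[
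G(c+v)\le4n^7\gamma^{-1/2}.
\]
Also $G(c-v)\le n$. Hence $\mathsf D_v(\log G)(c)\le-L/2+O(\log n)$. Since $F_B+\log G$ is convex, $\mathsf D_vF_B(c)\ge L/2-O(\log n)$. Now \eqref{eq:split} and $|v|\le x$ prove \eqref{eq:demand}.

\emph{Step 4: each part supplies limited curvature.} The sets $V_U$ are disjoint, so $\sum_U|V_U|\le|V|$.

\emph{Case $d\ge3$.} Take $x=2\alpha$. Only $U=\{c\}$ appears in \eqref{eq:demand}, and $\sigma(c,U)\le2|V_U|$ by the Lipschitz bound. Summing over $c$ gives $|V|\ge|\cC|L/(12\alpha)$.

For the other cases, let $I(c,U)$ be the open cube with centre $c$ and half-side $R(c,U)$. For fixed $U$, a point $y$ lies in at most $2^d$ of these cubes. Otherwise two of their centres $c_1,c_2$ would lie in the same closed orthant about $y$, and then
\[
|c_1-c_2|\le\max_i|c_i-y|<\max_iR(c_i,U)\le|c_1-c_2| .
\]

\emph{Case $d=1$.} Here $\sigma(c,U)\le\int_{I(c,U)}F_U''$ and $\int_{\mathbb R}F_U''\le|V_U|$. So $\sum_{c\in U}\sigma(c,U)\le2|V_U|$. Summing \eqref{eq:demand} over $c$ with $x=\Delta'$ gives $|V|\ge|\cC|L/(6\Delta')$.

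\emph{Case $d=2$.} Let $F$ be smooth and convex on a square of side $\ell$, and let $E$ be the integral of $F_{11}+F_{22}$ over the square. We show that $F$ is within $3E/2$ of an affine function there.

Choose $b_2$ such that $\int F_{11}(y_1,b_2)\,dy_1\le\ell^{-1}\iint F_{11}$. Then $F(\cdot,b_2)$ is within $\iint F_{11}$ of an affine function. Choose $b_1$ in the same way for $F_{22}$. The quantity
\[
F(y_1,y_2)-F(y_1,b_2)-F(b_1,y_2)+F(b_1,b_2)
\]
is, up to sign, an integral of $F_{12}$ over a rectangle. Convexity gives $|F_{12}|\le(F_{11}+F_{22})/2$, so its absolute value is at most $E/2$. This proves the assertion. In particular, every second difference of $F$ within the square is at most $6E$.

By convexity, $\mathsf D_vF_U(c)/|v|$ is nondecreasing along rays. So the supremum defining $\sigma(c,U)$ is attained at $|v|=R(c,U)$, and
\[
R(c,U)\,\sigma(c,U)\le6\int_{I(c,U)}\operatorname{tr}\nabla^2F_U .
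\]
These squares lie in $[-4\alpha,4\alpha]^2$ and cover each point at most four times. The partial derivatives of $F_U$ lie in $[0,|V_U|]$, so the integral of $\operatorname{tr}\nabla^2F_U$ over the large square is at most $16\alpha|V_U|$. Therefore
\begin{equation}\label{eq:supply}
\sum_{c\in U}R(c,U)\,\sigma(c,U)\le384\,\alpha|V_U| .
\end{equation}
On the other hand, integrating \eqref{eq:demand} over $x\in[\Delta',3\alpha)$ gives
\[
\sum_{U\ni c}R(c,U)\,\sigma(c,U)\ge\frac L3\log\frac{3\alpha}{\Delta'} .
\]
Sum this over $c$, and sum \eqref{eq:supply} over $U$. We obtain
\[
|V|\ge\frac{|\cC|\,L}{1152\,\alpha}\log\frac{3\alpha}{\Delta'} .
\]
Since $|\cC|=\Omega(\Delta^{-d})$, the lemma follows in all three cases.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix $r,k,p$ and $\kappa>0$, and assume \eqref{eq:n0}. Define
\begin{enumerate}
\item[(a)] $\Phi(\Delta)=\Delta^{-1}$ for known $\mu_0$, under either criterion;
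\item[(b)] $\Phi(\Delta)=\Delta^{-d-1}$ for unknown $\mu_0$, in mean;
\item[(c)] $\Phi(\Delta)=\psi(\Delta)$ for unknown $\mu_0$, in probability.
\end{enumerate}
There is a constant $A=A(r,k,p,\kappa)$ such that the following holds in each case for all small $\Delta$. Some $(\kappa,\Delta)$-optimal family has
\[
\limsup_{\gamma\to\infty}\frac S{\log\gamma}\le A\,\Phi(\Delta),
\]
and every $(\kappa,\Delta)$-optimal family has
\[
\liminf_{\gamma\to\infty}\frac S{\log\gamma}\ge\frac{\Phi(\Delta)}A .
\]
The lower bounds remain true if the permitted delay $(1+\kappa)L/D$ is relaxed to $n_0$.
\end{theorem}

\begin{proof}
The upper bounds are Lemma~\ref{lem:count} and Theorem~\ref{th:upper}. For the lower bounds we use the relaxed delay $n=n_0$. Under either criterion, a change of size at least $\Delta$ at time $n$ gives $T\le3n$ with probability at least $1/2$ for large $\gamma$.

(a) Choose $\mu_1\in\Theta$ with $\|\mu_1-\mu_0\|=\Delta$, and apply Lemma~\ref{lem:mean}(a).

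(b) Apply Lemma~\ref{lem:mean}(a) to each $c\in\cC$ and one of its neighbours. By Lemma~\ref{lem:mean}(b), $|V|\ge|\cC|L/(7\Delta')$.

(c) Fix $c\in\cC$. We have $\omega_c(V)\to1$, and $\sum_s\omega_c(s)\PP^{c',s}(T>n)\to0$ for each of the finitely many $c'\ne c$. Hence some state $k_c$ has $\omega_c(k_c)\ge1/(2|V|)$ and $\PP^{c',k_c}(T\le n)\ge1/2$ for all $c'\ne c$. By \eqref{eq:valid},
\[
\tfrac12\,\PP^{c'}(s_t=k_c)\le\PP^{c'}(T\le t+n)\le(t+n)/\gamma .
\]
So \eqref{eq:anchor} holds and Lemma~\ref{lem:key} applies.
\end{proof}

\begin{corollary}
Let $S(\gamma)$ be a budget of states. A valid family within this budget can satisfy
\[
\sup_{\nu\ge n_0}\EE_\nu(T-\nu)^+\sim\frac{\log\gamma}{D(\mu_1\|\mu_0)}
\]
for all distinct $\mu_0,\mu_1\in\Theta$ if and only if $S(\gamma)/\log\gamma\to\infty$.
\end{corollary}

\begin{proof}
Necessity follows by letting $\Delta\to0$ in Theorem~\ref{th:main}. For sufficiency, consider Test 4 with $\kappa=\Delta=1/i$. Our bounds are uniform in the sources. So beyond some $\gamma_i$, this test is valid, fits the budget, and meets its delay bound for all pairs at distance at least $1/i$. Take $\gamma_i$ increasing to infinity, and use the $i$th test for $\gamma_i\le\gamma<\gamma_{i+1}$.
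\end{proof}

The same arguments give a high-confidence counterpart of the Leighton--Rivest theorem in every dimension.

\begin{corollary}
Consider machines that, for every source in $\Theta$, halt by time $n_0$ with an estimate within $\Delta/3$, with probability at least $1-1/\gamma$. For large $\gamma$, the least number of states has order $\psi(\Delta)\log\gamma$.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:est} with $\Delta/12<h\le\Delta/6$. For the lower bound, let $k_c$ be the most likely halted state at time $n$ under $c$ among those with output within $\Delta/3$ of $c$. Under any other $c'\in\cC$, reaching $k_c$ is an error. So \eqref{eq:anchor} holds and Lemma~\ref{lem:key} applies.
\end{proof}

\section{Conclusion and Future Work}
The delay of the CUSUM test can be attained between two unknown Markov sources with $\log_2\log\gamma$ bits of memory plus any term that tends to infinity, and a bounded term does not suffice. At a given resolution $\Delta$, we determined the number of states up to a constant factor in every dimension. For $d\ge2$, controlling the mean delay takes strictly more states, in order, than learning the source. The reason is that a detector which even occasionally forgets the pre-change source can miss the change altogether.

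Our results let $\gamma\to\infty$ before $\Delta\to0$, and they assume transition probabilities bounded away from zero. We have not determined the constants or their dependence on $\kappa$. It also remains open whether deterministic machines attain the same orders, and whether the logarithm at $d=2$ persists for training lengths beyond \eqref{eq:n0}.

\end{document}
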